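# A Short Convergence Proof for the Convex Relaxation Method on the Bethe Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation method minimizes the Bethe free energy by repeatedly fixing some pseudo-marginals and solving the remaining problem on a forest. Su showed that its cluster points are stationary if the potentials are positive and no inner region is fixed at every step. We derive this theorem from one relative entropy inequality and one averaging operation. The proof needs no rank computations, no analysis of fixed points and no continuity of the update map. It also covers starting points with zero entries and, under a suitable form of the hypothesis, overlapping inner regions.

## 1 Introduction

Marginals of a graphical model with cycles are usually too expensive to compute, and stationary points of the Bethe free energy are a standard substitute. Loopy belief propagation searches for such points but may fail to converge (Yedidia, Freeman, & Weiss 2005). The Unified Propagation and Scaling algorithm (Teh & Welling 2001) instead lowers the free energy through a sequence of subproblems on forests. Su (2010) allowed any exact solver for these subproblems and called the scheme the convex relaxation method. The main theorem of that paper, Proposition 4.3, says that the iterates have cluster points and that all of them are stationary.

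Su's proof rests on six propositions. Two compute ranks of constraint matrices, and a third applies inclusion-exclusion to show that the subproblems span the feasible set. A fourth identifies fixed points with stationary points by adapting an interiority result of Yedidia et al. (2005). The last two, one stated without proof, show that cluster points are fixed points. Strict convexity on forests is quoted from the literature.

General results on block coordinate descent leave much of this work in their hypotheses. Drton and Eichler (2006, Appendix) give a short argument for a differentiable function on an open set. They assume that the partial optimizers are unique, that they vary continuously, and that optimality in every block implies stationarity. Razaviyayn, Hong, and Luo (2013) allow overlapping blocks, but assume a product feasible set, unique block minimizers and a regularity condition. In the Bethe problem the constraints couple the blocks, and the gradient is singular on the boundary.

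Our proof uses a single estimate. If $p$ solves a subproblem and $q$ is feasible for it, then for every outer region $\alpha$,

$$D(q_\alpha\,\|\,p_\alpha)\le F(q)-F(p),$$

where $F$ is the Bethe free energy and $D$ is relative entropy. Taking $q$ to be the previous iterate shows that the steps tend to zero. Taking $q$ to be $p$ with one variable averaged out keeps cluster points off the boundary. Averaging out all the variables in turn then gives stationarity.

The ingredients have precedents. Grouping Bethe entropy terms into conditional entropies is the usual route to convexity (Pakzad & Anantharam 2002; Heskes, Albers, & Kappen 2003). The estimate is an analogue of Csiszár's (1975) inequality for information projections, which likewise controls supports and the steps of cyclic projection. Fu, Wang, and Banerjee (2013, Lemma 1) bound the Bregman divergence of a tree's Bethe entropy through relative entropy and Pinsker's inequality. Replacing variables one at a time is a familiar device in probability. The contribution here is the combination, which replaces the whole chain of propositions above.

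Section 2 sets up the problem and the averaging operation. Section 3 describes the method and proves the estimate. Section 4 proves convergence, and Section 5 comments on the hypotheses.

## 2 Bethe Approximation

Let $V$ be a finite set of nodes, where node $v$ carries a variable $X_v$ with finite state space $S_v$. A *region* is a set $\gamma\subseteq V$, with state space $S_\gamma=\prod_{v\in\gamma}S_v$. A *Bethe region graph* $B$ is a bipartite graph on a set $\mathcal O$ of outer regions and a set $\mathcal I$ of inner regions. Each inner region is an intersection of outer regions and is joined to the outer regions containing it. Each $\alpha\in\mathcal O$ has a potential $\psi_\alpha$ on $S_\alpha$. As in (Su 2010), we assume the following throughout.

**Assumption 2.1.** *Every $\psi_\alpha$ is strictly positive.*

The feasible set $Q$ consists of the families $q=(q_\gamma)_{\gamma\in\mathcal O\cup\mathcal I}$ in which $q_\gamma$ is a probability distribution on $S_\gamma$, and $q_\beta$ is the marginal of $q_\alpha$ for every edge $\beta\subset\alpha$. It is a compact polytope. The Bethe free energy is

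$$F(q)=E(q)-\sum_{\alpha\in\mathcal O}H(q_\alpha)+\sum_{\beta\in\mathcal I}(\deg\beta-1)H(q_\beta),$$

where $E(q)=-\sum_{\alpha,x}q_\alpha(x)\log\psi_\alpha(x)$ and $H(a)=-\sum_x a(x)\log a(x)$. It is continuous on $Q$ and smooth near any point whose entries are all positive. Such a point $\bar q\in Q$ is *stationary* if

$$\langle\nabla F(\bar q),\,q-\bar q\rangle=0\qquad\text{for all }q\in Q.$$

This is the usual Lagrange condition, since no inequality constraint is active at $\bar q$.

Write $D(a\|b)=\sum_x a(x)\log\frac{a(x)}{b(x)}$. A term is $0$ if $a(x)=0$, and $+\infty$ if $a(x)>b(x)=0$. We quote only two textbook facts (Cover & Thomas 2006).

* **Concavity.** The entropy $H(q_\alpha)$ is concave in $q_\alpha$. So is the conditional entropy $H(q_\alpha)-H(q_\beta)$, where $q_\beta$ is a marginal of $q_\alpha$.
* **Pinsker's inequality.** For probability distributions $a$ and $b$, we have $D(a\|b)\ge\frac12\|a-b\|_1^2$.

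For a node $v$, let $T_v$ be the operation that overwrites $X_v$ with an independent uniform variable. That is, $(T_vq)_\gamma=q_\gamma$ if $v\notin\gamma$, and

$$(T_vq)_\gamma(x)=\frac1{|S_v|}\sum_{s\in S_v}q_\gamma(x_{\gamma\setminus\{v\}},s)\qquad\text{if }v\in\gamma. \tag{1}$$

The operation maps $Q$ into $Q$. Indeed, overwriting $X_v$ leaves a marginal unchanged if that marginal omits $v$, and commutes with taking the marginal otherwise. Applying $T_v$ once for each $v\in V$ sends every $q\in Q$ to the same point $u$, the family of uniform distributions.

## 3 Convex Relaxation Method

A set $J\subseteq\mathcal I$ is a *condition set* if deleting it from $B$ leaves a forest. For $p\in Q$, the corresponding subproblem is to minimize $F$ over the compact convex set

$$Q_J(p)=\{q\in Q:\ q_\beta=p_\beta\text{ for all }\beta\in J\}.$$

**Procedure 1** (convex relaxation method). Take condition sets $\mathcal I_1,\dots,\mathcal I_m$ and a point $w^0\in Q$. Let $J_1,J_2,\dots$ run cyclically through $\mathcal I_1,\dots,\mathcal I_m$. For $n\ge1$, let $w^n$ minimize $F$ over $Q_{J_n}(w^{n-1})$.

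Note that $Q_{J_n}(w^{n-1})=Q_{J_n}(w^n)$. A run that stops because a full sweep changes nothing is regarded as an eventually constant sequence. If the initial value is infeasible but the first subproblem is feasible, we simply start from its solution.

The following estimate is the only place where the forest structure is used.

**Proposition 3.1.** *Let $J$ be a condition set, and let $p$ minimize $F$ over $Q_J(p)$. Then for all $q\in Q_J(p)$ and $\alpha\in\mathcal O$,*

$$D(q_\alpha\|p_\alpha)\le F(q)-F(p). \tag{2}$$

*Proof.* Root each tree of $B-J$ at an outer region, choosing $\alpha$ as the root of its tree. Each non-root outer region $\sigma$ has a parent $\pi(\sigma)\in\mathcal I\setminus J$, and each $\beta\in\mathcal I\setminus J$ has exactly $\deg\beta-1$ children. Hence, for $r\in Q_J(p)$,

$$F(r)=\text{const}+E(r)-\sum_{\sigma\text{ root}}H(r_\sigma)-\sum_{\sigma\in\mathcal O\text{ non-root}}\big[H(r_\sigma)-H(r_{\pi(\sigma)})\big].$$

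Every term on the right, taken with its sign, is convex, and one of them is $-H(r_\alpha)$. So $F(r)+H(r_\alpha)$ is convex on $Q_J(p)$.

Now put $r=(1-t)p+tq$ with $0<t<1$. Using first $F(r)\ge F(p)$ and then this convexity, we get

$$\begin{aligned}
t\,[F(q)-F(p)]&\ge(1-t)F(p)+tF(q)-F(r)\\
&\ge H(r_\alpha)-(1-t)H(p_\alpha)-tH(q_\alpha)\\
&=(1-t)D(p_\alpha\|r_\alpha)+tD(q_\alpha\|r_\alpha)\\
&\ge tD(q_\alpha\|r_\alpha).
\end{aligned}$$

Divide by $t$ and let $t\downarrow0$. Each term of $D(q_\alpha\|r_\alpha)$ tends to the corresponding term of $D(q_\alpha\|p_\alpha)$, finite or not, and (2) follows. □

## 4 Convergence Analysis

Call a node *free* for a condition set $J$ if it lies in no region of $J$. Our hypothesis is that

$$\text{every node is free for at least one of }\mathcal I_1,\dots,\mathcal I_m. \tag{3}$$

Su (2010, Section 2) takes each inner region to be a single node. In that setting (3) is exactly Su's hypothesis $\bigcap_i\mathcal I_i=\emptyset$, and the same holds whenever the inner regions are nonempty and pairwise disjoint. The next result therefore contains Su's Proposition 4.3. It applies both to the full sequence and to the end-of-sweep iterates $w^{km}$.

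**Proposition 4.1.** *Under Assumption 2.1 and condition (3), the iterates of Procedure 1 have the following properties.*

1. *Every subsequence of $\{w^n\}$ has a cluster point.*
2. *Every cluster point $\bar q$ of $\{w^n\}$ has positive entries and is a stationary point of $F$ on $Q$.*

*Proof.* The first claim holds because $Q$ is compact. We prove the second in three steps.

*The steps vanish.* The values $F(w^n)$ are nonincreasing and bounded. By Pinsker's inequality and (2), for each $\alpha\in\mathcal O$,

$$\tfrac12\|w^{n-1}_\alpha-w^n_\alpha\|_1^2\le F(w^{n-1})-F(w^n)\longrightarrow0.$$

The inner components are marginals of the outer ones, so $w^n-w^{n-1}\to0$.

Given a node $v$, choose $J=\mathcal I_i$ for which $v$ is free. Take a subsequence tending to $\bar q$, and advance each of its indices by at most $m$ to a step that uses $J$. Since the steps vanish, the limit is unchanged. Thus, for each $v$, we have iterates

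$$p^k\to\bar q,\qquad p^k\text{ minimizes }F\text{ over }Q_J(p^k),\qquad v\text{ is free for }J. \tag{4}$$

*The cluster point is positive.* Let $\alpha\in\mathcal O$ and $\bar q_\alpha(x)>0$, and let $y\in S_\alpha$ differ from $x$ at a single node $v$. Take $p^k$ and $J$ as in (4). Since $v$ is free, $T_vp^k\in Q_J(p^k)$, and (2) gives

$$D\big((T_vp^k)_\alpha\,\|\,p^k_\alpha\big)\le\max_QF-\min_QF<\infty.$$

By (1), $(T_vp^k)_\alpha(y)\ge p^k_\alpha(x)/|S_v|$, which has a positive limit. If $\bar q_\alpha(y)$ were $0$, the $y$-term of the divergence would tend to $+\infty$. This contradicts the bound, since every other term has the form $a\log(a/b)\ge a\log a\ge-1/e$.

So the support of $\bar q_\alpha$ is closed under changing one coordinate. Being nonempty, it is all of $S_\alpha$. The inner components of $\bar q$ are then positive as well.

*The cluster point is stationary.* Fix $q\in Q$ and $v\in V$, and again take $p^k$ and $J$ as in (4). The vector $h=q-T_vq$ is a difference of two points of $Q$ and vanishes on the regions of $J$. For large $k$ the point $p^k$ is positive, so $p^k+th\in Q_J(p^k)$ for all sufficiently small $|t|$. Minimality gives $\langle\nabla F(p^k),h\rangle=0$. Since $\nabla F$ is continuous at the positive point $\bar q$, we obtain

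$$\langle\nabla F(\bar q),q\rangle=\langle\nabla F(\bar q),T_vq\rangle\qquad\text{for all }q\in Q,\ v\in V.$$

Applying this for each node in turn yields $\langle\nabla F(\bar q),q\rangle=\langle\nabla F(\bar q),u\rangle$ for every $q\in Q$, including $q=\bar q$. Subtracting gives $\langle\nabla F(\bar q),q-\bar q\rangle=0$. □

## 5 Discussion

The cyclic order enters only through the bounded shift of indices that produces (4). The same proof, with $J$ allowed to depend on $k$, covers any sequence of condition sets in which each node is free at least once in every window of some fixed length.

When inner regions overlap, (3) cannot be weakened to $\bigcap_i\mathcal I_i=\emptyset$. Take five binary variables with all potentials equal to $1$, outer regions $\{1,2,3\}$, $\{2,3,4\}$, $\{3,4,5\}$, and inner regions $\{2,3\}$, $\{3,4\}$. The region graph is a path, and

$$F=-H(X_2,X_3,X_4)-H(X_1\mid X_2,X_3)-H(X_5\mid X_3,X_4).$$

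This function is convex on $Q$ with unique minimizer $u$, so $u$ is its only stationary point. The condition sets $\mathcal I_1=\{\{2,3\}\}$ and $\mathcal I_2=\{\{3,4\}\}$ are disjoint, yet each of them fixes the distribution of $X_3$. If that distribution is initially nonuniform, no cluster point is stationary. Some restriction such as Su's single-node convention is therefore needed when the hypothesis is stated in terms of regions. Stated in terms of nodes, as in (3), it suffices for every Bethe region graph.
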